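# A Hierarchy of Source Modes in Flow Matching, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixture sources with mode-dependent coupling accelerate flow matching in practice. We ask whether they achieve anything that a well-chosen single Gaussian cannot. Assuming one-way functions secure against polynomial-size circuits, we prove that they do, and that every additional mode can matter. For each fixed $m\ge2$ we construct targets on $\mathbb R^d$ with $m$ congruent, well-separated modes. With the moment-matched $m$-component source, a polynomial-size network has excess loss at most $1/d$ and samples the target in polynomially many Euler steps. With fewer than $m$ distinct source covariances, every polynomial-size network conditioned on the source component has likelihood-weighted excess loss at least $d/m$, however the data are assigned to components. In particular, one target defeats all single Gaussian sources at once. The lower bound allows polynomially many components with exponentially bounded parameters. It extends to isotropic mixtures, independent coupling and matrix-valued noise schedules.

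## 1. Introduction

A flow matching (FM) model [2] is trained by regression onto a velocity field that carries a source distribution to the data. The source and its coupling to the data decide which field the network must represent. Luo et al. [1] fit a Gaussian mixture model (GMM) with a covariance for each component, and pair each data point with noise from its own component. Their method, MM-FM, trains much faster than FM from a standard Gaussian, and it improves as components are added.

Their analysis attributes the gain to shorter, straighter and less curved flows. This leaves open whether the mixture is essential. One might hope to recover the gain by whitening the data, tuning the noise schedule, or moderately enlarging the network. This paper therefore asks: *can a multimodal source make the regression problem tractable when **no** Gaussian source does?*

The answer is yes, under a standard cryptographic assumption. A source covariance sets the order in which directions of the data emerge from the noise. We build modes that are easy to denoise only if certain directions emerge first, and we make these directions differ between modes. The difficulty is that a competing source may mix all coordinates, at any scales, with full knowledge of the target.

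Our contributions are:

1. **constructing**, for each fixed $m$, targets on which MM-FM with $m$ components has a polynomial-size velocity network and a polynomial-time Euler sampler (Theorem 3.1);
2. **proving**, under Assumption 1, that the field becomes intractable if we remove one covariance, the covariance fitting, or the coupling (Theorem 3.2, for component-conditioned networks and the parameter bounds of Sec. 2.2);
3. **showing**, under the same assumption, that for the standard Gaussian source the best efficient early-time field leads to wrong samples when later noise predictions are bounded (Theorem 3.3).

## 2. Technical Background and Related Work

### 2.1. Flow Matching with Mixture Sources

**Designs.** Let $X_1\sim q$. A *design* draws a label $S$ from an arbitrary conditional law given the data point and its class. It then draws $X_0\sim\mathcal N(a_S,\Sigma_S)$ and sets $X_t=(1-t)X_0+tX_1$. A constant $S$ gives a single Gaussian source, and an $S$ independent of the data gives independent coupling. MM-FM draws $S$ from the GMM posterior given $X_1$.

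A *conditioned* network $\hat u$ receives $(t,S,X_t)$, and its regression target is $u=\mathbb E[X_1-X_0\mid X_t,S]$. For a single Gaussian source this is ordinary unconditional FM. The *plain excess loss* is $\int_0^1\mathbb E|\hat u-u|^2dt$.

**Schedules.** Given $S$, the point $X_t$ is an affine function of $X_1+\mathcal N(0,P^{-1})$, where $P=(t/(1-t))^2\Sigma_S^{-1}$. More generally, a *schedule* is a $C^1$ path of positive definite matrices $(P_\tau)_{0\le\tau\le T}$ with

$$0\preceq\dot P_\tau\preceq P_\tau,\qquad P_0\preceq d^{-2}I,\qquad P_T\succeq I .$$

The inequality $\dot P\preceq P$ only fixes the speed of the clock. A general design assigns a schedule to each label. The network then estimates $D=\mathbb E[X_1\mid Y_\tau,S]$ from $Y_\tau=X_1+\mathcal N(0,P_\tau^{-1})$. This includes processes that reveal coordinates, or frequencies, one after another. FM is the case $P_\tau\propto e^\tau\Sigma_S^{-1}$ with $\hat D=X_t+(1-t)\hat u$.

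**Likelihood-weighted loss.** Different sources must be compared on a common scale. Writing $\|x\|_A^2=x^\top Ax$, we use

$$\mathcal E=\frac12\,\mathbb E\int_0^T\|\hat D-D\|^2_{\dot P_\tau}\,d\tau .\tag{2.1}$$

This is the number of nats that the network loses in the variational bound [17]. For FM it equals $\mathbb E\int\frac t{1-t}\|\hat u-u\|^2_{\Sigma_S^{-1}}dt$, and we stop the integral as soon as $P\succeq I$.

### 2.2. Efficiency

A *network* is a Boolean circuit with fixed-point inputs and outputs. This covers finite-precision neural networks of any architecture, however trained. A design and a network are *$c$-bounded* if:

- the number of labels, the lengths $T$ and the circuit size are at most $d^c$;
- the eigenvalues of the schedules and source covariances lie in $[2^{-d^c},2^{d^c}]$, and $|a_S|\le2^{d^c}$.

The rule that assigns labels need not be efficient. A quantity is *negligible* if it decays faster than every power of $d$. Two laws are *indistinguishable* if every polynomial-size circuit tells them apart with only negligible advantage.

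### 2.3. Similar but Different Works

Montanari and Vu [3] show that diffusion sampling can fail on an easily sampled target. They use isotropic noise and a conjectured information–computation gap; see also [6]. Theorem 3.3 is in the spirit of their results. Gupta et al. [4] derive hardness of *posterior* sampling from one-way functions, and Song [5] proves cryptographic hardness of *learning* scores from samples. The idea that the observation process, or the order of generation, affects tractability appears in [7, 21].

On the source side, [8] studies how conditioning affects optimization, and [9] bounds the number of Euler steps given the exact field. The mixture sources of [10, 11] are isotropic, according to [1].

Table 1. Comparison with the closest results.

| | MM-FM [1] | Montanari–Vu [3] | This paper |
|---|---|---|---|
| Measure of difficulty | Lipschitz constant, length, straightness | computation | computation |
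| Assumption | disjoint bounded modes | estimation gap | one-way functions |
| Lower bound covers | a fixed unimodal source | isotropic noise | all bounded designs with fewer than $m$ covariances |

We borrow several tools: pseudoentropy and its link to prediction loss [12, 13], the inner-product extractor [14] and its use against leakage [15], soft covering [16], and denoising score matching [20].

## 3. Method

### 3.1. The Target

Each mode consists of a small-variance *key* and a large-variance *payload*. The payload is a codeword masked by a pseudorandom pad, and the pad is computed from the key.

**Parameters.** Fix $m\ge2$, and let $r$ be the least power of two with $r\ge m$. Put $\varepsilon=10^{-7}/r$. Let $\Lambda$ be the least power of two with $\log\Lambda\ge120/\varepsilon$, and put $v=1+(\Lambda^2-1)/12$. Logarithms are natural. The dimension $d$ runs over large powers of two, and $\ell$ is the power of two in $[2000\log d,4000\log d)$. Implied constants may depend on $m$.

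Let $\Omega$ be the centered grid of $\Lambda$ points with unit spacing. We identify $\Omega$ with bit strings and write $\oplus$ for exclusive or. Lemma 5.1 provides a code $\mathcal C\subset\{\pm1\}^\ell$ with $2^{\ell/128}$ words and a list $\mathcal D$ of at most $e^{16\ell}$ vectors in $\Omega^\ell$.

**Key.** The vector $W\in\{\pm1\}^{d/r}$ consists of independent uniform words of $\mathcal C$. Each half of $W$ has $d_1=d/(2r)$ coordinates and encodes $N=d_1/128$ uniform bits. Read these two bit strings as elements of $\mathbb F_{2^N}$, and let the seed $\xi$ be the first $N/4$ bits of their product.

**Payload.** A pseudorandom generator stretches $\xi$ into pads $g_i\in\Omega^\ell$. The vector $V\in\Omega^{d-d/r}$ has blocks $c_i\oplus g_i$, where the $c_i$ are independent and uniform on $\mathcal D$.

**Modes.** Choose disjoint sets $A_1,\dots,A_m\subset[d]$ of size $d/r$, and let $B_k$ be the complement of $A_k$. In mode $k$, the vector $M$ has $W$ on $A_k$ and $V$ on $B_k$. The target $q$ is the law of

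$$X_1=\mu_K+M+Z_0,\qquad \mu_k=20\Lambda\sqrt r\,\mathbf 1_{A_k},$$

where $K$ is uniform on $[m]$ and $Z_0\sim\mathcal N(0,I)$.

The modes are congruent, and their means are at least $20\Lambda\sqrt d$ apart. By Lemma 5.1, mode $k$ has mean $\mu_k$ and a diagonal covariance $\Sigma_k$, equal to $2$ on $A_k$ and $v$ on $B_k$. Its condition number does not depend on $d$.

We also use an *ideal* target $\bar q$. It is defined in the same way, except that $V$ is uniform on the grid and independent of $W$.

### 3.2. The Network

Consider a block with data $M+Z_0$, where $M$ has a finitely supported prior, and with source $\mathcal N(0,sI)$. Put $\sigma_t^2=t^2+(1-t)^2s$. The exact velocity is

$$U_t(x)=\frac{t-(1-t)s}{\sigma_t^2}\,x+\frac{(1-t)s}{\sigma_t^2}\,\mathbb E[M\mid X_t=x].\tag{3.1}$$

The conditional mean is a softmax average over the support of the prior. Our blocks have $e^{O(\ell)}=\mathrm{poly}(d)$ support points, so (3.1) is efficiently computable.

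> **Algorithm 1. Velocity network at $(t,x)$**
> 1. Find the nearest mean $\mu_k$, subtract it, and split $x$ into the blocks of mode $k$.
> 2. On key blocks, use (3.1) with $s=2$ and the uniform prior on $\mathcal C$.
> 3. If $t<1/2$, use (3.1) on payload blocks with $s=v$ and the uniform prior on $\Omega^\ell$.
> 4. If $t\ge1/2$, round each key block of $x/t$ to $\mathcal C$ and compute the pads. On payload block $i$, use (3.1) with $s=v$ and the uniform prior on $\mathcal D\oplus g_i$.
> 5. Project the output onto the ball of radius $d$.

### 3.3. Theoretical Analysis

We begin with the design of [1].

**Theorem 3.1 ($m$ modes suffice).** *Use the source $\frac1m\sum_k\mathcal N(\mu_k,\Sigma_k)$ with the posterior mode coupling. For large $d$, Algorithm 1 is implemented by a polynomial-size network with the following properties.*

1. *Its plain excess loss is at most $1/d$, relative to either the conditioned or the unconditioned exact field. Also $\mathcal E\le1/d$.*
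2. *After polynomially many uniform Euler steps, its output can be coupled with a sample of $q$ so that the two are within distance $1/d$ with probability at least $1-1/d$.*

See Sec. 5.2 for the proof. The lower bounds need one assumption.

**Assumption 1.** *There is a one-way function secure against polynomial-size circuits.*

By [12], Assumption 1 gives a polynomial-time generator that stretches $n$ uniform bits to any polynomial length, with output indistinguishable from uniform. We use such a generator in Sec. 3.1.

**Theorem 3.2 (nothing less suffices).** *Let Assumption 1 hold, and fix $m$ and $c$. For all large $d$, every $c$-bounded design and conditioned network for $q$ satisfy the following.*

1. *If the design uses at most $m'<m$ distinct schedules (in FM, distinct covariances), then $\mathcal E\ge(1-m'/m)\,d$.*
2. *If the label is independent of the data, then $\mathcal E\ge(1-1/m)\,d$.*
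3. *If all schedules are multiples of the identity, then $\mathcal E\ge d$.*

*For the standard Gaussian source, the plain excess loss is also at least $d$.*

See Secs. 5.3–5.5 for the proof. The target is fixed before the design is chosen. Already for $m=2$, no whitening and no data-independent order of generation avoids a loss of half a nat per dimension. Items 1–3 show that the number of covariances, the coupling and the anisotropy are each necessary.

**Remark (many modes).** The constants can be made absolute, with $m$ as large as $d-1$. Take $r=2$, and let the $A_k$ be the positive sets of distinct nonconstant rows of the Sylvester–Hadamard matrix. Then Theorem 3.1 still holds, and $\mathcal E\ge d/2$ for every $c$-bounded design with at most $\varepsilon m/8$ distinct schedules. This is proved in Sec. 5.5.

Our last result connects the loss to sample quality. Let $\bar u$ be the exact field of $\bar q$ for the standard Gaussian source. Define $t_1$ by $((1-t_1)/t_1)^2=1/\varepsilon-1$, and let $\mathcal L(\hat u)=\int_0^{t_1}\mathbb E|\hat u-(X_1-X_0)|^2dt$, computed under the true target $q$.

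**Theorem 3.3 (the best efficient field misses the data).** *Let Assumption 1 hold, and use the standard Gaussian source.*

1. *The field $\bar u$ is efficiently computable. Every polynomial-size network with polynomially bounded output satisfies*
$$\mathcal L(\hat u)=\mathcal L(\bar u)+\int_0^{t_1}\mathbb E|\hat u-\bar u|^2dt+o(1).$$
2. *Follow the flow of $\bar u$ up to time $t_1$. Continue along any field $\hat u$ whose noise prediction obeys $|x-t\hat u_t(x)|\le10\sqrt d$. For large $d$, the output law is at $W_2$ distance at least $e^{-40}\Lambda\sqrt d$ from $q$.*

See Sec. 5.6 for the proof. The true noise has norm about $\sqrt d$, and a mode has radius of order $\Lambda\sqrt d$. So minimizing the early-time loss over efficient networks selects a field whose error is a constant fraction of the size of a mode.

## 4. Conclusion

Assuming one-way functions, the number of source covariances is a computational resource in flow matching. For each $m$, there are targets where $m$ covariances with mode coupling give a tractable field and $m-1$ do not.

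The result has limits. The targets are synthetic and the constants are enormous. The upper bound shows that a small network exists, not that gradient descent finds it. The lower bound concerns the regression problem, since the target itself is easy to sample. For mixture sources it is proved for conditioned networks, and it does not cover couplings such as minibatch optimal transport.

## 5. Proofs

We write $h$ for differential entropy and use two standard facts.

**(F1) Tweedie and de Bruijn [18].** Let $Y$ have a finite second moment, and let $\Delta_\tau\succ0$ be a $C^1$ path. If $Y_\tau=Y+\Delta_\tau^{1/2}Z'$ with $Z'$ an independent standard Gaussian, then the score $s_\tau$ of $Y_\tau$ satisfies

$$s_\tau(Y_\tau)=-\mathbb E[\Delta_\tau^{-1/2}Z'\mid Y_\tau],\qquad \frac{d}{d\tau}h(Y_\tau)=\frac12\mathbb E\langle s_\tau,\dot\Delta_\tau s_\tau\rangle .$$

**(F2) Mismatched estimation [19].** Take two targets with finite second moments and the same source $\mathcal N(a,\Sigma)$. Their marginals $\rho_t,\bar\rho_t$ and exact fields $u,\bar u$ satisfy, for $s<1$,

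$$\mathrm{KL}(\rho_s\|\bar\rho_s)=\int_0^s\frac t{1-t}\,\mathbb E_{\rho_t}\|u-\bar u\|_{\Sigma^{-1}}^2dt .$$

### 5.1. The Two Codes

**Lemma 5.1.** *For large $d$, we can choose $\mathcal C$ and $\mathcal D$ as follows.*

1. *Distinct words of $\mathcal C$ are at Euclidean distance at least $\sqrt\ell$. A uniform word has mean $0$ and covariance $I$.*
2. *For every pad $g$ and a uniform $c\in\mathcal D$, the coordinates of $c\oplus g$ are uniform and pairwise independent. Moreover, if $\bar c$ is uniform on $\Omega^\ell$ and $Z\sim\mathcal N(0,(1+v)I)$, then*
$$\chi^2\big(\mathrm{Law}((c\oplus g)+Z)\,\|\,\mathrm{Law}(\bar c+Z)\big)\le e^{-\ell}.$$

*Proof.* Take a random binary generator matrix with $\ell/128$ rows and $\ell$ columns. Some nonzero message has weight below $\ell/4$ with probability at most $2^{\ell/128}e^{-\ell/8}$. Some column is zero or repeated with probability at most $\ell^22^{-\ell/128}$. A matrix avoiding both events gives item 1.

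For item 2, let $\varphi$ be the density of $Z$ and $\bar\rho$ the density of $\bar c+Z$. Put $f_c=\varphi(\cdot-c)/\bar\rho$. Jensen's inequality gives

$$\|f_c\|_{L^2(\bar\rho)}^2\le\mathbb E_{\bar c}\int\frac{\varphi(y-c)^2}{\varphi(y-\bar c)}dy=\mathbb E_{\bar c}\,e^{|c-\bar c|^2/(1+v)}\le e^{12\ell}.$$

Draw $n=\lceil e^{15\ell}\rceil$ independent uniform vectors $c_i$. For a fixed $g$, the norm $\|\frac1n\sum_if_{c_i\oplus g}-1\|_{L^2(\bar\rho)}$ has mean at most $e^{-3\ell/2}$. Changing one $c_i$ changes it by at most $2e^{6\ell}/n$. By McDiarmid's inequality, it exceeds $2e^{-\ell}$ with probability at most $\exp(-e^\ell/2)$. A union bound over the $\Lambda^\ell$ pads gives a list with $\chi^2\le4e^{-2\ell}\le e^{-\ell}$ for every pad.

Finally, replace each $c_i$ by its shifts by the $(\ell\Lambda)^2$ vectors $(\pi(a+bz_j))_{j\le\ell}$, with $a,b\in\mathbb F_{\ell\Lambda}$. Here the $z_j$ are distinct field elements and $\pi$ is an $\mathbb F_2$-linear map onto $\Omega$. This makes the coordinates uniform and pairwise independent. The $\chi^2$ bound survives by convexity, and the list has at most $e^{16\ell}$ entries. ∎

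Define the *core* of $w\in\mathcal C$ to be

$$\Big\{y:\Big\langle y-w,\frac{w'-w}{|w'-w|}\Big\rangle\le\frac{\sqrt\ell}4\ \text{ for all }w'\in\mathcal C\setminus\{w\}\Big\}.$$

Distinct cores are at least $\sqrt\ell/2$ apart, and any point within $\sqrt\ell/8$ of the core of $w$ rounds to $w$. For $\sigma^2\le3$,

$$\mathbb P\big(w+\mathcal N(0,\sigma^2I)\notin\text{core of }w\big)\le2^{\ell/128}e^{-\ell/96}\le e^{-\ell/200}\le d^{-10}.\tag{5.1}$$

### 5.2. Proof of Theorem 3.1

**Reduction to one mode.** Except with probability $e^{-2d}$, we have $|Z_0|\le3\sqrt d$. The squared Mahalanobis distance from $X_1$ to its own component is then at most $15d$, and to any other component at least $361d$. All components have the same weight and determinant. Hence $\mathbb P(S\ne K)\le e^{-d}$.

Setting $S=K$ therefore changes the joint law by at most $e^{-d}$ in total variation. Since $X_1-X_0$ has Gaussian tails at scale $O(\sqrt d)$, predictors can be clipped at norm $d$ at an exponentially small cost. So the network's loss and the optimal losses all change by $e^{-\Omega(d)}$, and we may take $S=K$.

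Now $|X_t-\mu_K|\le4\Lambda\sqrt d$ except with probability $e^{-2d}$. On this event step 1 is correct and step 5 is inactive. We fix a mode and subtract its mean. Two fields of the form (3.1) differ only through their conditional means, and hence by $O(\sqrt d)$ in total.

**Loss for $t<1/2$.** The network computes the exact field of the ideal mode. At $t=1/2$, the payload of $2X_t$ is $V+\mathcal N(0,(1+v)I)$. Condition on $W$ and apply Lemma 5.1 to each block. By convexity of relative entropy, $\mathrm{KL}(\rho_{1/2}\|\bar\rho_{1/2})\le de^{-\ell}$. By (F2), the times in $[d^{-3},1/2]$ contribute $O(d^4e^{-\ell})$ to the plain excess loss. The times below $d^{-3}$ contribute $O(d^{-2})$.

**Loss for $t\ge1/2$.** The key of $X_t/t$ is $W$ plus noise of variance at most $3$. By (5.1), rounding recovers $W$ except with probability $d^{-9}$.

Compare the network with the oracle $\mathbb E[X_1-X_0\mid X_t,K,W]$. On the payload they agree whenever rounding succeeds. On the key, the oracle uses $W$ in (3.1) and the network uses its conditional mean given the noisy key. That mean has no larger mean squared error than the rounded estimate. So the mean squared difference from the oracle is $O(d^{-8})$.

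The exact field is the $L^2$ projection of the oracle onto functions of $(X_t,K)$, so the same bound holds for it. A further projection gives the bound for the unconditioned field. The plain excess loss is thus $O(d^{-2})$. In the range defining $\mathcal E$ we have $t/(1-t)\le\sqrt v$ and $\Sigma_k^{-1}\preceq I$, so $\mathcal E=O(d^{-2})$ too. This proves item 1.

**A reference trajectory.** Start from $z_0\sim\mathcal N(0,\Sigma_k)$, and let the key follow its exact flow to time $1$. Draw $W$ from its conditional law given the final key. Let the payload follow the field of step 3 until time $1/2$, and then the field of step 4 with the pads of $W$.

At time $1/2$, the payload is independent of $W$ and of the key trajectory. Its law is within $de^{-\ell/2}$ in total variation of the correct conditional law given $W$. After that time it follows the exact conditional flow. Hence $z_1$ is within $de^{-\ell/2}$ of the mode in total variation.

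By (3.1), each block satisfies $\frac d{dt}(z_t/\sigma_t)=\frac d{dt}(t/\sigma_t)\,\mathbb E[M\mid z_t]$. Since $\sigma_t\le\sigma_0$, this gives $|z_t|\le|z_0|+\Lambda\sqrt d/2$. Except with probability $e^{-2d}$, we therefore have $|z_t|\le4\Lambda\sqrt d$ and speed $O(\sqrt d)$ throughout.

By (5.1), except with probability $d^{-8}$, every key block of $z_t/t$ lies in some core at all times $t=i/d\ge1/2$, and in the core of its block of $W$ at $t=1$. Between these times it moves by $O(d^{-1/2})$, so it cannot change cores. It stays within $o(1)$ of the core given by $W$ on all of $[1/2,1]$.

**Euler steps.** With the mode and the pads frozen, the field is block diagonal. It is $O(\ell)$-Lipschitz in $x$, because the Jacobian of each conditional mean is a bounded multiple of a covariance matrix of norm $O(\ell)$. On each half of the time interval, it is $\mathrm{poly}(d)$-Lipschitz in $t$ near the trajectory.

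With an even number $n$ of steps and evaluation error $\delta$, the Euler error is therefore at most $e^{O(\ell)}\mathrm{poly}(d)(1/n+\delta)$. This is at most $1/d$ for polynomial $n$ and $1/\delta$. While the error is at most $1/d$, steps 1 and 4 recover the frozen mode and pads. By induction they do so at every step, which proves item 2. ∎

### 5.3. The Key Stays Hidden

Fix a mode and subtract its mean. Write $X$ and $\bar X$ for its true and ideal samples, and $B$ for its payload coordinates.

**Lemma 5.2.** *Let Assumption 1 hold and let $\operatorname{tr}(I+\Gamma)^{-1}\le2\varepsilon d$. Then $X+\mathcal N(0,\Gamma)$ and $\bar X+\mathcal N(0,\Gamma)$ are indistinguishable, uniformly in $\Gamma$.*

*Proof.* Put $Q=(I+\Gamma)^{-1}$. The true observation is $U+(0,V)$, where $U=(W,0)+\mathcal N(0,Q^{-1})$. We first show that $\xi$ is almost uniform given $U$.

Split the coordinates into the two halves of the key and the payload. Let $Q_1,Q_2,Q_3$ be three times the corresponding diagonal blocks of $Q$. By Cauchy–Schwarz, $Q\preceq Q_1\oplus Q_2\oplus Q_3$. So $U$ can be generated, using independent noise, from the two independent observations

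$$U_i=W^{(i)}+\mathcal N(0,Q_i^{-1}),\qquad i=1,2,$$

of the halves $W^{(i)}$. Note that $\operatorname{tr}Q_1+\operatorname{tr}Q_2\le6\varepsilon d$.

Let $\gamma_i$ be the largest posterior probability of a value of $W^{(i)}$ given $U_i$. If $\varphi_i$ is the density of $\mathcal N(0,Q_i^{-1})$, then

$$\mathbb E\gamma_i=2^{-N}\omega_i,\qquad\omega_i=\int\max_w\varphi_i(y-w)\,dy .$$

For $\lambda>0$, completing the square gives $\|y-w\|^2_{Q_i}+\lambda|w|^2\ge y^\top(Q_i^{-1}+\lambda^{-1}I)^{-1}y$. Since $|w|^2=d_1$,

$$\omega_i\le e^{\lambda d_1/2}\det(I+Q_i/\lambda)^{1/2}\le\exp\Big(\frac{\lambda d_1}2+\frac{\operatorname{tr}Q_i}{2\lambda}\Big).$$

With $\lambda=10^{-3}$ and $\varepsilon d=2\cdot10^{-7}d_1$, we get $\omega_1\omega_2\le e^{0.0016\,d_1}$.

Given $(U_1,U_2)$, the two field elements are independent, with laws $p_1,p_2$ satisfying $\|p_i\|_2^2\le\gamma_i$. Every nonzero parity of $\xi$ is a nondegenerate bilinear form in them. Its matrix of signs has orthogonal rows and norm $2^{N/2}$, so its bias is at most $(2^N\gamma_1\gamma_2)^{1/2}$. By Parseval's identity and Jensen's inequality, the expected total variation distance of $\xi$ from uniform is at most

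$$2^{N/8}\,(2^N\,\mathbb E\gamma_1\,\mathbb E\gamma_2)^{1/2}=2^{-3N/8}\sqrt{\omega_1\omega_2}\le e^{-d_1/1000}.$$

At this cost we may replace $\xi$ by a fresh seed independent of $U$. Now fix $U$ and the $c_i$ by averaging, and hard-wire the digits that the distinguisher reads. What remains is a polynomial-size test on the generator's output. So the pads may be replaced by uniform ones at negligible cost, which gives the ideal observation. ∎

### 5.4. An Entropy Gap

For a schedule, put $\Gamma_\tau=P_\tau^{-1}$. Let $\tau_1$ be the first time at which $Q=(I+\Gamma_{\tau_1})^{-1}$ has trace $\varepsilon d$. The schedule *serves* mode $k$ if

$$\sum_{i\in A_k}Q_{ii}>\tfrac34\varepsilon d .$$

Because the $A_k$ are disjoint, **a schedule serves at most one mode**. An isotropic schedule serves none.

Put $\beta=\frac12\log\det(2\pi(I+\Gamma_{\tau_1}))$ and $\beta_0=\frac12\log\det(2\pi\Gamma_0)$.

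**Lemma 5.3.** *Suppose the schedule does not serve the mode.*

1. *Condition $X$ on any event of probability at least $e^{-d}$, and then add independent noise to form $Y_\tau$. Then $h(Y_{\tau_1})-h(Y_0)\le\beta-\beta_0+20d$.*
2. *Condition $\bar X+\mathcal N(0,\Gamma_{\tau_1}/2)$ on any event of probability at least $e^{-d}$, and then add the remaining noise to form $Y_\tau$. Then $h(Y_{\tau_1})-h(Y_0)\ge\beta-\beta_0+24d$.*

*Proof.* Suppose the law of $G\in\mathbb R^d$ is at most $e^d$ times the standard Gaussian law. Then $\mathbb Ee^{|G|^2/4}\le e^d2^{d/2}$, so $\mathbb E|G|^2\le5.4d$. Also, every random vector satisfies $h(G)\le\frac d2\log2\pi+\frac12\mathbb E|G|^2$.

For item 1, the vector $M$ takes at most $e^{17d}$ values. Before conditioning, $Y_{\tau_1}-M\sim\mathcal N(0,I+\Gamma_{\tau_1})$. Whitening this vector and using the two bounds above gives

$$h(Y_{\tau_1})\le17d+h(Y_{\tau_1}-M)\le\beta+20d .$$

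Also $h(Y_0)\ge\beta_0$, because the added noise is independent.

For item 2, consider one ideal payload coordinate plus its unit noise. The ratio of its density to that of $\mathcal N(0,\Lambda^2)$ is

$$\sum_{z\in\Omega}e^{-(x-z)^2/2+x^2/(2\Lambda^2)}\le e^{1/4}\sum_{z\in\Omega}e^{-(x-z)^2/4}\le e^2,$$

where we used $x^2\le2(x-z)^2+\Lambda^2/2$. Before conditioning, the density of $Y_{\tau_1}$ is therefore at most

$$e^{2d-\beta}\det\big(I+(\Lambda^2-1)Q_{BB}\big)^{-1/2}.$$

The eigenvalues of $Q_{BB}$ lie in $[0,1]$, where $\log(1+(\Lambda^2-1)x)\ge2x\log\Lambda$. Since the mode is not served, $\operatorname{tr}Q_{BB}\ge\varepsilon d/4$. Hence the density is at most $e^{-\beta-28d}$. After conditioning, $h(Y_{\tau_1})\ge\beta+27d$.

Before conditioning, $\Gamma_0^{-1/2}Y_0$ is a vector of norm $o(1)$ plus a Gaussian with covariance at most $(1+d^{-2})I$. The two bounds at the start of the proof give $h(Y_0)\le\beta_0+3d$ after conditioning. ∎

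### 5.5. Proof of Theorem 3.2

Fix a label $j$ and a mode $k$ that its schedule does not serve. Assume that $\mathbb P(S=j\mid K=k)\ge d^{-c-2}$. We show that the network loses at least $2d$ on this pair.

**Step 1: a statistic of the noisy data alone.** Put

$$Y^*=X+\mathcal N(0,\Gamma_{\tau_1}/2),\qquad\Delta_\tau=\Gamma_\tau-\Gamma_{\tau_1}/2\succeq\Gamma_\tau/2\quad(\tau\le\tau_1).$$

Then $Y_\tau$ can be generated as $Y^*+\Delta_\tau^{1/2}Z'$. The matrix $H_\tau=\dot P_\tau^{1/2}\Gamma_\tau\Delta_\tau^{-1/2}$ satisfies $H_\tau H_\tau^\top\preceq2I$, because $\dot P\preceq P$.

Let $f_\tau(y)$ be the projection of $\dot P_\tau^{1/2}(y-\hat D_\tau(y))$ onto the ball of radius $d$, where $\hat D$ is the network's estimate for label $j$. Define

$$F(y)=\frac12\int_0^{\tau_1}\mathbb E_{Z'}\Big[|f_\tau(y+\Delta_\tau^{1/2}Z')|^2-2\big\langle f_\tau(y+\Delta_\tau^{1/2}Z'),H_\tau Z'\big\rangle\Big]d\tau .$$

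Let $Y^*$ have any law $\rho$ with a finite second moment, and put $f^\rho_\tau=\mathbb E[H_\tau Z'\mid Y_\tau]$. Since $\dot\Delta=-\Gamma\dot P\Gamma$, fact (F1) gives $\frac d{d\tau}h(Y_\tau)=-\frac12\mathbb E|f_\tau^\rho|^2$. Completing the square yields

$$\mathbb E_\rho F=h(Y_{\tau_1})-h(Y_0)+\frac12\int_0^{\tau_1}\mathbb E|f_\tau-f_\tau^\rho|^2d\tau .\tag{5.2}$$

**Step 2: $F$ is large on ideal data.** Suppose the event $\{F<\beta-\beta_0+24d\}$ had probability at least $e^{-d}$ under the ideal law of $Y^*$. Let $\rho$ be that law conditioned on the event. Then (5.2) and Lemma 5.3(2) give $\mathbb E_\rho F\ge\beta-\beta_0+24d$, a contradiction. So the event has probability below $e^{-d}$.

**Step 3: $F$ is large on true data.** The integrand defining $F$ is at most $\mathrm{poly}(d)(1+|Z'|)$ in absolute value. Averaging over polynomially many draws of $(\tau,Z')$ estimates $F$ to within $d/10$, except with probability $e^{-d}$. Test whether the estimate is below $\beta-\beta_0+23.75d$.

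This test can be implemented by a polynomial-size circuit. Fix its random draws by averaging, and hard-wire the matrices and vectors at the chosen times. The function $f_\tau$ is the network combined with affine maps whose coefficients are at most $2^{\mathrm{poly}(d)}$, followed by a projection. Polynomially many digits reproduce the network's rounded input except with negligible probability, because $Y^*$ contains Gaussian noise in every direction.

Since $(I+\Gamma_{\tau_1}/2)^{-1}\preceq2Q$, Lemma 5.2 applies to $Y^*$. Together with Step 2, it shows that $F<\beta-\beta_0+23.5d$ has negligible probability under the true law. The bound is uniform over $c$-bounded designs and networks, because the generator is secure against all polynomial-size circuits.

**Step 4: conditioning on the label.** Let $\rho$ now be the true law of $Y^*$ given $K=k$ and $S=j$. Conditioning on the label multiplies probabilities by at most $d^{c+2}$. Both $|F|$ and $|\beta-\beta_0|$ are polynomially bounded. Hence $\mathbb E_\rho F\ge\beta-\beta_0+23d$. By (5.2) and Lemma 5.3(1),

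$$\frac12\int_0^{\tau_1}\mathbb E|f_\tau-f_\tau^\rho|^2d\tau\ge3d .$$

By (F1), $f^\rho_\tau=\dot P_\tau^{1/2}(Y_\tau-D^{jk}_\tau)$, where $D^{jk}_\tau$ is the exact denoiser given the label and the mode. This vector is the conditional mean of a contraction of a standard Gaussian. Projecting it onto the ball of radius $d$ thus changes it by an exponentially small amount in $L^2$. Projection is 1-Lipschitz, so

$$\frac12\int_0^{\tau_1}\mathbb E\big[\|\hat D-D^{jk}\|_{\dot P}^2\,\big|\,S=j,K=k\big]d\tau\ge2d .\tag{5.3}$$

**Step 5: summing over pairs.** Let $\theta$ be the probability that the schedule of $S$ does not serve $K$. The pairs excluded at the start have total probability at most $d^{-2}$.

The regression target $D$ is not given $K$. For each label, it is the $L^2$ projection of $D^{SK}$ onto functions of $Y_\tau$. By Pythagoras' theorem and (F1), passing from $D^{SK}$ to $D$ lowers the excess loss on $[0,\tau_1]$ by

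$$\mathrm I(K;Y_{\tau_1}\mid S)-\mathrm I(K;Y_0\mid S)\le\log m .$$

With (5.3), this gives

$$\mathcal E\ge2d(\theta-d^{-2})-\log m .\tag{5.4}$$

Each schedule serves at most one mode, and isotropic schedules serve none. So $\theta\ge1-m'/m$, $\theta\ge1-1/m$ and $\theta=1$ in the three cases of the theorem. In each case (5.4) gives $\mathcal E\ge\theta d$ for large $d$.

For the standard Gaussian source, $\mathcal E$ involves only $t\le1/2$, where $t/(1-t)\le1$. So the plain excess loss is at least $\mathcal E$. ∎

**Proof of the remark.** The means remain $20\Lambda\sqrt d$ apart, and disjointness was otherwise used only to count served modes. Let $\chi_k\in\{\pm1\}^d$ be the orthogonal rows, and let $a$ be the diagonal of $Q$. A served mode has $\langle a,\chi_k\rangle>\varepsilon d/2$. Bessel's inequality gives $\sum_k\langle a,\chi_k\rangle^2\le d|a|^2\le\varepsilon d^2$. So a schedule serves at most $4/\varepsilon$ modes. With at most $\varepsilon m/8$ schedules we have $\theta\ge1/2$, and (5.4) applies. ∎

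### 5.6. Proof of Theorem 3.3

**Item 1.** The law $\bar q$ is a mixture of $m$ products of small blocks. Its mode likelihoods and block posteriors, and hence $\bar u$, are therefore efficiently computable.

Expanding the square, it suffices to show that

$$\int_0^{t_1}\mathbb E\big\langle\hat u-\bar u,\ \bar u-(X_t-X_0)/t\big\rangle\,dt=o(1),$$

where $(X_t-X_0)/t=X_1-X_0$. The integrand is polynomially bounded, so times below $d^{-C}$ contribute $o(1)$ for a large constant $C$.

For the remaining times, use the notation of Step 1, with $\Gamma=((1-t)/t)^2I$ and $t_1$ corresponding to $\tau_1$. By (F1), we may replace $X_0$ by $\Gamma^{1/2}\Delta^{-1/2}Z'$ without changing the expectation. The integrand becomes an efficiently computable function of $Y^*$ and fresh noise, polynomially bounded apart from Gaussian tails. Its mean is zero under $\bar q$. By Lemma 5.2, applied to each mode, its mean under $q$ is negligible.

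**Item 2.** The flow of $\bar u$ has the marginals of $\bar q$. So we can write $x_{t_1}/t_1=\mu_K+\bar M+\mathcal N(0,I/\varepsilon)$, where $\bar M$ has a uniform payload.

Afterwards, $|\frac d{dt}(x_t/t)|\le10\sqrt d/t^2$, and $1/t_1-1\le\varepsilon^{-1/2}$. With probability $1-o(1)$, the output is therefore within $12\sqrt{d/\varepsilon}$ of $\mu_K+\bar M$.

A true mode has at most $e^{17d}$ centers. By a volume comparison, a ball of radius $R\sqrt{|B|}$ in the payload coordinates contains at most $(7R)^{|B|}$ grid points when $R\ge1$. Take $R=e^{-38}\Lambda$ and recall that $|B|\ge d/2$. The uniform payload then lies within $R\sqrt{|B|}$ of some true payload with probability at most $e^{17d}e^{-18d}=e^{-d}$. The centers of other modes are farther away still.

Since $\Lambda\ge e^{120/\varepsilon}$, the output is at distance at least $e^{-39}\Lambda\sqrt d$ from every center of $q$ with probability $1-o(1)$. A sample of $q$ lies within $2\sqrt d$ of a center with probability $1-o(1)$. The bound on $W_2$ follows. ∎
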